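# The Exact Boundary between Block Models and Graphons, Attained by Penalized Edge Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized edge-sampling cross-validation can choose between a block model and a graphon when the two are well separated. We determine how much separation is needed. Let edge probabilities be at most $\rho$, and let $d=n\rho$ diverge at any speed. For graphons of Hölder smoothness $\alpha\ge1$, selection has a sharp threshold at normalized squared distance $2(1-\rho)\log d/(\alpha d)$. The threshold is the same for affiliation, general and degree-corrected block models. For cross-validation on one split with training proportion $w$, the threshold is exactly $1/w$ times larger. No fitting method, additive loss or penalty does better, and one penalized procedure attains it without knowing $\alpha$. We also find the minimax separation rate for rough graphons, apart from logarithmic factors in one narrow window of densities. In dense networks it is polynomially smaller than the minimax estimation error, and the same procedure attains it. The procedure takes exponential time, and a low-degree lower bound gives evidence that no efficient procedure can match it.

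## 1 Introduction

A basic decision in network analysis is whether a few communities describe the data or a nonparametric model is required. The first option includes the affiliation model, the stochastic block model (SBM) and the degree-corrected block model (DCBM). The second is usually expressed by a graphon.

Most of the theory concerns choices among parametric models. It includes cross-validation (CV) by node splitting, edge sampling and fission (Chen and Lei, 2018; Li, Levina and Zhu, 2020; Wang and Wang, 2026), penalized likelihood (Cerqueira, Leonardi and Matias, 2026), and universal inference (Yanchenko, Williams and Martin, 2026). Goodness-of-fit tests are available (Lei, 2016), as are optimal detection boundaries against alternatives with finitely many communities (Jin, Ke and Luo, 2021). For Hölder graphons, the optimal rates of *estimation* were studied by Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017).

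The work closest to ours is Yang, Chen and Yang (2025). They proved that penalized edge-sampling CV selects consistently between SBMs and graphons under a separation condition. For piecewise Lipschitz graphons fitted by neighborhood smoothing (Zhang, Levina and Zhu, 2017), the normalized squared distance from the block models must dominate $\rho^{-1}(\log n/n)^{1/4}$. This forces $d\gg n^{3/4}$. Their result leaves three questions open: which separation is necessary, whether CV can reach it, and what is lost by holding out node pairs.

This article answers the three questions when the number of communities is bounded.

Firstly, we locate the boundary, including its leading constant. For Lipschitz graphons it is $2(1-\rho)\log d/d$. Smoothness above one does not improve the minimax rate of estimation, but it lowers this constant in proportion to $1/\alpha$.

Secondly, we show that the price of a training proportion $w$ is exactly the factor $1/w$. Thus CV approaches the best of all selection rules as the evaluation share becomes small. In parametric regression, by contrast, consistency calls for a dominant evaluation share (Shao, 1993; see also Yang, 2007).

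Thirdly, we find the separation rate for rough graphons. There CV can succeed although the graphon cannot be estimated to within its distance from the block models.

Several ideas are borrowed. The role of the label entropy $n\log k$ comes from Gao, Lu and Zhou (2015), fitting over nets from Birgé (2006), and random bump alternatives from Ingster (1993). Second moment bounds with many communities were developed by Banks et al. (2016, 2018). The way we truncate the likelihood follows Butucea and Ingster (2013) and Perry, Wein and Bandeira (2020). The main new steps are a sharp second moment bound for a signed block model, a reduction of hold-out rules to subsampled networks, and graphon fits that only need to correlate with the truth.

Section 2 sets up the problem and the procedure. Section 3 gives the sharp thresholds, Section 4 treats arbitrary smoothness, and Section 5 discusses limitations. All proofs are in Appendix A.

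## 2 Methodology

### 2.1 Notation

The entries $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables. An *array* is a vector indexed by the $N=\binom n2$ node pairs. A symmetric matrix is read as an array through its entries above the diagonal. For a set $S$ of pairs, let $\langle X,Y\rangle_S=\sum_{e\in S}X_eY_e$ and $\|X\|_S^2=\langle X,X\rangle_S$. The subscript is dropped when $S$ contains every pair.

For full matrices, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$ are the Frobenius, spectral and entrywise maximum norms. Probability matrices keep their natural diagonal, which is not used in sampling. With $\rho=\rho_n$, put $d=n\rho$ and $v=\rho(1-\rho)$. For symmetric $X$,
$$\|X\|_F^2\le 2\|X\|^2+d\qquad\text{whenever }\|X\|_\infty\le\rho. \tag{2.1}$$

### 2.2 The Two Model Classes

**Assumption 1** (Sparsity). $\rho\le1/2$ and $d\to\infty$.

**Assumption 2** (Block class). $\mathcal N$ is a set of symmetric matrices with entries in $[0,\rho]$ and rank at most a fixed $K$. It contains all constant matrices with entries in $[0,\rho]$.

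Both assumptions hold throughout. The affiliation models, SBMs and DCBMs with at most $K$ communities and entries at most $\rho$ are three examples of $\mathcal N$. Nothing is assumed about community sizes, eigenvalue gaps or lower bounds on degree parameters.

**Definition 1.** Fix $\alpha,L>0$ and an integer $J\ge1$, and put $\ell=\lceil\alpha\rceil-1$. The class $\mathcal G$ consists of the matrices $P_{ij}=\rho f(\xi_i,\xi_j)$, with $f:[0,1]^2\to[0,1]$ symmetric, that satisfy two conditions.

1. The interval $[0,1]$ is divided into pieces, which are intervals of length at least $1/J$. On each product of two pieces, the partial derivatives of $f$ of orders $1,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are Hölder there with exponent $\alpha-\ell$ and constant $L$.
2. The $n+1$ gaps into which $\xi_1,\dots,\xi_n$ cut $[0,1]$ have squared lengths summing to at most $3/n$.

Equally spaced positions satisfy the second condition. Independent uniform positions satisfy it with probability tending to one.

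The graphons at separation $b$ form the set
$$\mathcal G(b)=\Big\{P\in\mathcal G:\ \inf_{Q\in\mathcal N}\|P-Q\|^2\ge N\rho^2b\Big\}.$$
A selection rule $\varphi$ returns $0$ for the block class and $1$ for the graphon class. Its risk is
$$\mathcal R(\varphi,b)=\sup_{P\in\mathcal N}\mathbb P_P(\varphi=1)+\sup_{P\in\mathcal G(b)}\mathbb P_P(\varphi=0).$$

**Definition 2.** Place each pair in a training set $\mathcal E$ independently with probability $w$. A *hold-out rule with training proportion $w$* returns $1$ exactly when
$$\sum_{e\notin\mathcal E}g_e(A_e)>\lambda .$$
The real functions $g_e$ and the number $\lambda$ may depend on $\mathcal E$, on the training entries and on auxiliary randomness.

Taking $g_e$ to be the difference between the losses of two fits gives penalized CV on one split, with any loss, any estimators and any tuning done on the training pairs.

### 2.3 Penalized Cross-Validation with Directional Fits

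Our graphon fits start at the fitted block model and take a short step in a learned direction. Fix $w\in(0,1)$ and $0<\gamma\le\min(w/2,1/10)$. Assign the pairs independently to $\mathcal E_1,\mathcal E_2,\mathcal E_3$ with probabilities $\gamma,\ w-\gamma,\ 1-w$. The training set is $\mathcal E_1\cup\mathcal E_2$. Subscripts $1,2,3$ on norms and inner products refer to these sets, and $U=\mathcal E_2\cup\mathcal E_3$.

Let $\mathcal Q$ be a maximal $\sqrt d$-separated subset of $\mathcal N$ in Frobenius norm. The block fit $\widehat Q$ minimizes $\|A-Q\|_1^2$ over $\mathcal Q$.

Directions are collected in finite *libraries*. For a library with index set $\mathcal I$, put $x=n+\log|\mathcal I|$. Each of its directions $H$ will satisfy
$$\|H\|\le1,\qquad \|H\|_\infty\le\gamma\sqrt{\rho/x}. \tag{2.2}$$
To *normalize* a nonzero array is to multiply it by the largest scalar for which (2.2) holds. Let $\mathcal M_{k,r}$ be the set of symmetric matrices
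$$M_{ij}=u_i^\top B_{z_iz_j}u_j,\qquad z\in[k]^n,\quad u_i\in\mathbb R^r,\quad B_{ab}\in\mathbb R^{r\times r}.$$
Below, $k\ge1$ and $m\ge2$ run over the powers of two up to $n$, and $1\le r\le\log n$. This gives $O(\log^2n)$ libraries.

* **Local low-rank library $(k,r)$.** The index set is a maximal $\gamma$-separated subset, in Frobenius norm, of $\{M\in\mathcal M_{k,r}:\|M\|\le1,\ \|M\|_F\le2\}$. The direction is $M$ with its entries clipped at $\pm\gamma\sqrt{\rho/x}$.
* **Sign library $k$.** The index set consists of the symmetric $k$-block matrices $R$ with entries in $[0,\rho]\cap(\gamma\rho/6)\mathbb Z$. Let $S_R=\{e\in U:|R_e-\widehat Q_e|\ge2\gamma\rho/3\}$. The direction is $\operatorname{sign}(R-\widehat Q)\mathbf 1_{S_R}$, normalized.
* **Residual library $m$.** The index set consists of the partitions $z$ of the nodes into groups with sizes in $[m,2m)$. Let $\Pi_z$ average an array over each block of pairs defined by $z$. The direction is $\Pi_z\{\mathbf 1_{\mathcal E_1}(A-\widehat Q)\}$, normalized.

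---

**Algorithm 1.** Penalized cross-validation with directional fits

**Input:** $A$, $\mathcal N$, $\rho$, $w$ and $\gamma$. Set $\lambda=d\sqrt{\log d}$.

**Step 1.** Draw the split. Compute $\widehat Q$ and the libraries from $\mathcal E_1$.

**Step 2.** In each library, let $\widehat H$ maximize $\langle H,A-\widehat Q\rangle_2$. Form the candidate $\widehat P=\widehat Q+\sqrt\lambda\,\widehat H$.

**Step 3.** Return $\widehat\varphi=1$ if some candidate satisfies $\|A-\widehat P\|_3^2+\lambda<\|A-\widehat Q\|_3^2$. Otherwise return $\widehat\varphi=0$.

---

The algorithm does not use $\alpha$, $L$ or $J$. The comparison of any one candidate with $\widehat Q$ is a hold-out rule.

## 3 Selection between Block Models and Smooth Graphons

**Assumption 3.** $d=o\big(n^\alpha(\log n)^{1+\alpha}\big)$.

This is automatic for $\alpha\ge1$. For smaller $\alpha$ it holds in sufficiently sparse networks. Define
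$$b_n^\circ=\frac{2(1-\rho)}{\alpha}\cdot\frac{\log d}{d}.$$

**Theorem 1** (Sharp selection threshold). *Under Assumptions 1–3, for every $\eta\in(0,1)$,*
$$\inf_\varphi\mathcal R\big(\varphi,(1+\eta)b_n^\circ\big)\to0,\qquad \inf_\varphi\mathcal R\big(\varphi,(1-\eta)b_n^\circ\big)\to1 .$$

**Theorem 2** (Exact price of the split). *Let Assumptions 1–3 hold, and fix $w,\eta\in(0,1)$.*

*(i) There is $\gamma_0>0$, depending only on $w$ and $\eta$, such that Algorithm 1 with any fixed $\gamma\le\gamma_0$ satisfies*
$$\mathcal R\big(\widehat\varphi,(1+\eta)b_n^\circ/w\big)\to0.$$
*The same holds for a single hold-out rule with training proportion $w$ that does not use $\alpha$, $L$ or $J$.*

*(ii) Let $\varphi$ be any hold-out rule with training proportion $w$ and $\sup_{P\in\mathcal N}\mathbb P_P(\varphi=1)\to0$. Then*
$$\sup_{P\in\mathcal G((1-\eta)b_n^\circ/w)}\mathbb P_P(\varphi=0)\to1 .$$

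*Remark 1.* The constant has a simple interpretation. A departure of amplitude $\sqrt b$ can oscillate over $k\approx b^{-1/(2\alpha)}$ cells. It becomes visible when its information $N\rho^2b/(2v)$ exceeds the label entropy $n\log k$. Fitting any class allowed by Assumption 2 costs only $O(n)$, so unknown degree parameters do not move the threshold. The comparison of DCBMs with graphons in Yang, Chen and Yang (2025) takes these parameters as known.

*Remark 2.* A split with $w=0.9$ requires $10/9$ times the smallest possible separation. The prior used to prove part (ii) does not depend on the rule. The conclusion therefore extends to a vote among a fixed number of such rules.

## 4 Selection at Arbitrary Smoothness

Define
$$b_n^*=\frac{\log d}{d}+\Big(\frac{\log n}{nd^2}\Big)^{\frac{\alpha}{2\alpha+1}}+n^{-2\alpha}.$$

**Theorem 3** (Minimax separation rate). *Let Assumptions 1 and 2 hold, and let $\alpha>0$.*

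*(i) Fix $w$, and fix $\gamma$ small enough depending only on $w$. Then $\mathcal R(\widehat\varphi,Cb_n^*)\to0$ for a constant $C$.*

*(ii) There is $c>0$ such that $\inf_\varphi\mathcal R(\varphi,cb_n^*)\to1$, provided $d$ lies outside the window*
$$n^{2\alpha+1/2}(\log n)^{-8}<d<n^{2\alpha+1/2}\log n. \tag{4.1}$$
*Inside the window, the same holds with $cb_n^*/\log^3n$.*

For $\alpha>1/4$, the window eventually contains no admissible $d$. When $\rho$ is constant, the rates compare with those of Gao, Lu and Zhou (2015) as follows.

| Smoothness | Separation needed for selection | Minimax estimation error |
|---|---|---|
| $\alpha\ge1$ | $\log n/n$ | $\log n/n$ |
| $1/4<\alpha<1$ | $(\log n/n^3)^{\alpha/(2\alpha+1)}$ | $n^{-2\alpha/(\alpha+1)}$ |
| $\alpha<1/4$ | $n^{-2\alpha}$ | $n^{-2\alpha/(\alpha+1)}$ |

*Remark 3.* The general framework of Yang, Chen and Yang (2025) asks the separation to dominate the estimation error. The last two rows show that CV does not need this. Our lower bounds use independent uniform positions, except for the term $n^{-2\alpha}$, which uses equally spaced ones.

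The next statement concerns computation, in the low-degree framework (Hopkins, 2018). Luo and Gao (2024) gave bounds of this type for graphon estimation.

**Proposition 1.** *Let $\alpha>1/4$. Let $\mathsf D\to\infty$ with $\mathsf D=d^{o(1)}$, and put $b=(\mathsf D^5d)^{-4\alpha/(4\alpha+1)}$. There is a prior giving mass $1-o(1)$ to $\mathcal G(b)$ whose network law $\mathbb P_1$ satisfies*
$$|\mathbb E_1g-\mathbb E_0g|\le o(1)\sqrt{\operatorname{Var}_0g}$$
*uniformly over polynomials $g(A)$ of degree at most $\mathsf D$. Here $\mathbb P_0$ is the Erdős–Rényi law with edge probability $\rho/2$.*

This separation exceeds $b_n^*$ by a power of $d$.

## 5 Discussion

Penalized edge-sampling CV can reach the statistical boundary between block models and graphons. Under Assumption 3, its only loss is the factor $1/w$.

The results have limitations. Algorithm 1 takes exponential time and uses the bounds $\rho$ and $K$, with $K$ fixed. The procedure of Yang, Chen and Yang (2025) is practical and allows a growing set of candidate community numbers. Proposition 1 is evidence of hardness and not a proof of it, and no matching efficient rule is given here. Theorem 2(ii) does not cover the averaging of losses across splits. Finally, the logarithmic factor inside (4.1) is left open.

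## A Proofs

### A.1 Notations and Supporting Lemmas

We write "whp" for "with probability tending to one". The upper bounds are proved along an arbitrary sequence of matrices $P$, which gives uniformity. Put
$$W=A-P,\qquad \Delta=P-\widehat Q,\qquad D=\|\Delta\|,\qquad I=\mathbf 1_{\mathcal E_1}.$$
Products of arrays are entrywise. Constants $c,C$ may depend on the fixed parameters, while $C_w$ depends only on $w$.

Besides Hoeffding's inequality, we use the following facts.

**Lemma A.1.**

(a) (Bernstein.) A sum of independent centered variables, bounded by $a$ and with total variance at most $\sigma^2$, exceeds $\sqrt{2\sigma^2x}+ax$ with probability at most $e^{-x}$.

(b) (Boucheron, Lugosi and Massart, 2013, Theorem 6.10.) A convex $a$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2a^2)}$.

(c) (Tropp, 2012.) Let $\epsilon_i$ be independent uniform signs, and let $M_i$ be $k\times k$ matrices. Suppose that $\sum M_iM_i^\top$ and $\sum M_i^\top M_i$ have spectral norm at most $\sigma^2$. Then $\mathbb P(\|\sum\epsilon_iM_i\|_{\rm op}\ge t)\le2ke^{-t^2/(2\sigma^2)}$.

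(d) (Joag-Dev and Proschan, 1983.) For multinomial counts $n_j$ and a nonnegative nondecreasing $h$, we have $\mathbb E\prod_jh(n_j)\le\prod_j\mathbb Eh(n_j)$.

(e) (Füredi and Komlós, 1981.) A symmetric $k\times k$ matrix of independent uniform signs has spectral norm at most $3\sqrt k$ whp as $k\to\infty$.

**Lemma A.2.** *For $\delta\le1$, a subset of $\{M\in\mathcal M_{k,r}:\|M\|_F\le1\}$ that is $\delta$-separated in Frobenius norm has at most $k^n(C/\delta)^{rn+r^2k^2}$ elements. Here $C$ is absolute.*

*Proof.* Fix $z$. For each group, orthonormalize the columns of the matrix with rows $u_i^\top$, padding with zero columns if needed. This gives $M=ZXZ^\top$ with $\|Z\|_{\rm op}\le1$ and $\|X\|_F\le1$. The matrix $Z$ is block diagonal up to the order of its rows, so it lies in a fixed space of dimension $rn$. The matrix $X$ is $rk\times rk$. For two such representations,
$$\|ZXZ^\top-Z'X'Z'^\top\|_F\le2\|Z-Z'\|_{\rm op}+\|X-X'\|_F .$$
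Cover both unit balls at radius $\delta/7$ by the volume bound, and sum over $z$. ∎

**Lemma A.3.** *For every $c>0$ there is $t_0$ such that, uniformly in $P$,*
$$\sum_{Q\in\mathcal Q:\ \|P-Q\|^2\ge t_0d}\exp(-c\|P-Q\|^2/\rho)\to0 .$$

*Proof.* Let $t\ge1$. Two elements of $\mathcal Q$ with $\|P-Q\|^2\le td$ differ by a matrix in $\mathcal M_{1,2K}$. By (2.1), its Frobenius norm is at most $3\sqrt{td}$. Lemma A.2 bounds the number of such elements by $(Ct)^{Kn+2K^2}$. The sum is therefore at most $\sum_{j\ge\lfloor t_0\rfloor}\{C(j+1)\}^{Kn+2K^2}e^{-cjn}$, which tends to zero for large $t_0$. ∎

### A.2 Proof of Theorem 2(i)

**Proposition A.1.** *If $P\in\mathcal N$, then $\widehat\varphi=0$ whp.*

*Proof.* For fixed $Q$, consider $Z(Q)=\|A-Q\|_1^2-\|W\|_1^2$. It is a sum of independent terms bounded by $3\rho$. Its mean is $\gamma\|P-Q\|^2$ and its variance is at most $5\rho\|P-Q\|^2$. By Bernstein's inequality and Lemma A.3, whp $Z(Q)\ge\gamma\|P-Q\|^2/2$ for all $Q\in\mathcal Q$ with $\|P-Q\|^2\ge t_0d$.

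Some $Q_0\in\mathcal Q$ has $\|P-Q_0\|^2\le d$, and Chebyshev's inequality gives $Z(Q_0)\le2d$ whp. Hence $D^2\le Cd$ whp, and
$$\|A-\widehat Q\|_3^2-\|W\|_3^2=\|\Delta\|_3^2+2\langle W,\Delta\rangle_3=O_{\mathbb P}(d).$$
Each candidate satisfies, with $0/0=0$,
$$\|W\|_3^2-\|A-\widehat P\|_3^2\le\langle W,\widehat P-P\rangle_3^2\big/\|\widehat P-P\|_3^2 .$$
Given the training data, the right side has mean at most $\rho$. Its maximum over the candidates is thus $O_{\mathbb P}(\rho\log^2n)$. Both orders are $o(\lambda)$. ∎

**Proposition A.2.** *Choose a library and a direction $H^*$ in it, possibly using $P$, $\mathcal E_1$ and the entries on $\mathcal E_1$. For a suitable $C_w$, put*
$$\Gamma=\langle H^*,\Delta\rangle_U-(1+C_w\gamma)\sqrt{2vx/w}-C_w\min\{\sqrt{\rho x},\gamma D\}-C_w\sqrt d .$$
*If $\Gamma\ge c\sqrt{d\log d}$ whp for some $c>0$, then $\widehat\varphi=1$ whp.*

*Proof.* Condition on $\mathcal E_1$ and its entries. Each pair of $U$ then joins $\mathcal E_2$ independently with probability $\pi=(w-\gamma)/(1-\gamma)$. Put $\varepsilon=\min\{\sqrt{\rho x},\gamma D\}$. By (2.2), $x\sum_eH_e^2\Delta_e^2\le\varepsilon^2$.

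The library has at most $e^{x-n}$ elements. By the inequalities of Bernstein and Hoeffding, whp all of them satisfy
$$\langle H,W\rangle_2\le\sqrt{2\pi vx}+\gamma\sqrt{\rho x},\qquad |\langle H,\Delta\rangle_2-\pi\langle H,\Delta\rangle_U|\le\varepsilon .$$
Also $\langle H^*,W\rangle_2\ge-\sqrt d$ whp by Chebyshev's inequality. Since $\widehat H$ maximizes $\langle H,\Delta+W\rangle_2$,
$$\pi\langle\widehat H,\Delta\rangle_U\ge\pi\langle H^*,\Delta\rangle_U-\sqrt{2\pi vx}-\gamma\sqrt{\rho x}-2\varepsilon-\sqrt d .$$
Using $\rho\le2v$ and $w-\gamma\le\pi\le w$, we obtain
$$\langle\widehat H,\Delta\rangle_3\ge(1-\pi)\langle\widehat H,\Delta\rangle_U-\varepsilon\ge(1-\pi)\Gamma . \tag{A.1}$$
Finally, $\langle\widehat H,W\rangle_3=O_{\mathbb P}(\sqrt\rho)$ and $\lambda=o(d\log d)$. So $\langle\widehat H,A-\widehat Q\rangle_3>\sqrt\lambda$ whp. The candidate then lowers the evaluation loss by
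$$2\sqrt\lambda\,\langle\widehat H,A-\widehat Q\rangle_3-\lambda\|\widehat H\|_3^2>\lambda. \qquad ∎$$

*Proof of Theorem 2(i).* Let $P\in\mathcal G((1+\eta)b_n^\circ/w)$. Every $Q\in\mathcal Q$ has $\|P-Q\|^2\ge cd\log d$. Apply Bernstein's inequality to $\|P-Q\|_1^2$ and then Lemma A.3. This gives, whp,
$$\|\Delta\|_U^2\ge(1-2\gamma)D^2. \tag{A.2}$$

For a large constant $k_0$, the index set of sign library $k_0$ contains a matrix $R$ with $\|P-R\|_\infty\le\gamma\rho/3$. Write $S=S_R$. On $S$, the entry $\Delta_e$ has the sign of $R_e-\widehat Q_e$, and $|\Delta_e|\ge\gamma\rho/3$. On $U\setminus S$, we have $|\Delta_e|\le\gamma\rho$.

**Case 1: $\|\Delta\|_S>\gamma D$.** Use this sign library, for which $x=O(n)$. Since $|S|\ge\gamma^2D^2/\rho^2\gg x/\rho$, the normalizing scalar is $|S|^{-1/2}$. The direction indexed by $R$ satisfies
$$\langle H^*,\Delta\rangle_U\ge\gamma\rho|S|^{1/2}/3\ge\gamma^2D/3.$$
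Therefore $\Gamma\ge\gamma^2D/3-O(\sqrt d)$.

**Case 2: $\|\Delta\|_S\le\gamma D$.** By Assumption 3, there are powers of two $k$ such that
$$k\,(d/\log d)^{-1/(2\alpha)}\to\infty,\qquad k^2=o(n\log d),\qquad \log k\sim\frac{\log d}{2\alpha}.$$
Cut $[0,1]$ into at most $k$ intervals of length at most $2/k$, each inside one piece. On each product of intervals, replace $f$ by its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at the center. This yields $P_k\in\mathcal M_{k,\lceil\alpha\rceil}$ with
$$\|P-P_k\|_F^2\le Cd^2k^{-2\alpha}=o(D^2).$$

Let $r=\lceil\alpha\rceil+K$. Appending the eigenvector coordinates of $\widehat Q$ to the vectors $u_i$ shows that $P_k-\widehat Q\in\mathcal M_{k,r}$. The matrix $(P_k-\widehat Q)/\|P_k-\widehat Q\|$ is within $o(1)$ of $\Delta/D$, and its Frobenius norm is at most $\sqrt2+o(1)$. Hence the index set of library $(k,r)$ contains $M$ with $\|M-\Delta/D\|\le2\gamma$.

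Lemma A.2 gives $x\le(1+o(1))\,n\log d/(2\alpha)$ for this library. Consequently
$$2vx/w\le(1+o(1))N\rho^2b_n^\circ/w\le(1+o(1))D^2/(1+\eta). \tag{A.3}$$
In particular $\rho x\le D^2$, so clipping leaves $\Delta/D$ unchanged on $U\setminus S$. Clipping is a contraction, so the direction $H^*$ indexed by $M$ has $\|H^*-\Delta/D\|_U\le3\gamma$. By (A.2), $\langle H^*,\Delta\rangle_U\ge(1-5\gamma)D$. With (A.3),
$$\Gamma\ge\{1-(1+\eta)^{-1/2}-C_w\gamma-o(1)\}D .$$
The bracket is bounded away from zero if $\gamma\le\gamma_0(w,\eta)$.

In both cases Proposition A.2 applies. Together with Proposition A.1, this proves the claim for Algorithm 1.

It remains to obtain a single hold-out rule. Choose $w_0<w$ and $\eta_0>0$ with $(1+\eta_0)/w_0\le(1+\eta)/w$, and run Steps 1 and 2 with $w_0$. Split $\mathcal E_3$ at random into $\mathcal E_4$ and $\mathcal E_5$, of overall proportions $w-w_0$ and $1-w$. Keep the candidate with the largest $\langle\widehat H,A-\widehat Q\rangle_4$, and perform Step 3 on $\mathcal E_5$ with that candidate alone. This is a hold-out rule with training proportion $w$, and Proposition A.1 holds for it unchanged.

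Given Steps 1 and 2, the scores $\langle\widehat H,A-\widehat Q\rangle_4$ and $\langle\widehat H,A-\widehat Q\rangle_5$ have variance at most $2\rho$. Their means are fixed positive multiples of $\langle\widehat H,\Delta\rangle_3$. Whp all $O(\log^2n)$ scores are within $\sqrt d$ of their means. By (A.1), the retained candidate then has a score of at least $c\sqrt{d\log d}$ on $\mathcal E_5$, so the rule returns $1$. ∎

### A.3 Proof of Theorem 3(i)

Along subsequences with $d<n^\alpha$, Theorem 2(i) applies. We may therefore assume $d\ge n^\alpha$, so that $\alpha<1$. Write $b=b_n^*$, which is now at most $n^{-c}$. Let $P\in\mathcal G(C_0b)$. The constants below do not depend on $C_0$, which is chosen last. Inequality (A.2) still holds.

Let $m_0=16/\gamma^3$. Choose a power of two $m$ with
$$m_0nb^{1/(2\alpha)}\le m<2m_0nb^{1/(2\alpha)},$$
and put $k=n/m$. Then $m\ge m_0$ and $k\to\infty$.

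By the gap condition and the Cauchy–Schwarz inequality, each piece holds at least $n/(3J^2)-1$ nodes. Within each piece, cut the ordered nodes into consecutive groups with sizes in $[m,2m)$. There are at most $k$ groups, and each block contains at least $m^2/4$ pairs. Let $\Pi$ be the corresponding averaging operator, which is an orthogonal projection.

The widths $h_a$ of the groups satisfy $\sum h_a^2\le6/k$. Hence $\sum h_a^{2\alpha}\le6k^{1-2\alpha}$, and for large $C_0$,
$$\|P-\Pi P\|^2\le Cd^2k^{-2\alpha}\le\gamma^2D^2 .$$

**Case 1: $\|\Pi\Delta\|\le\gamma D$.** Let $\bar Q$ be the block average of the full matrix $\widehat Q$, diagonal included. It has rank at most $K$, and $\|\bar Q-\Pi\widehat Q\|^2\le k\rho^2\le d$. From
$$\Delta=(P-\Pi P)+\Pi\Delta+(\Pi\widehat Q-\widehat Q)$$
we get $\|\Delta-(\bar Q-\widehat Q)\|\le3\gamma D$. Using (2.1), the index set of library $(1,2K)$ therefore contains $M$ with $\|M-\Delta/D\|\le7\gamma$.

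Here $x=O(n)$, so clipping does not change $\Delta/D$. By (A.2), $\Gamma\ge(1-9\gamma)D-O(\sqrt d)$.

**Case 2: $\|\Pi\Delta\|>\gamma D$.** Let $H^*$ be the normalization of $G=\Pi\{I(A-\widehat Q)\}$ in residual library $m$. For this library $x\le\bar x:=2n\log n$. Put
$$\zeta=\Pi\{(I-\gamma)\Delta\},\qquad Y=\Pi\{(1-I)\Delta\}=(1-\gamma)\Pi\Delta-\zeta.$$
Then
$$\langle G,\Delta\rangle_U=\big\langle\gamma\Pi\Delta+\zeta,\ (1-\gamma)\Pi\Delta-\zeta\big\rangle+\langle IW,Y\rangle .$$

For a moment, replace $\widehat Q$ by a fixed $Q\in\mathcal Q$. Then $\mathbb E\|\zeta\|^2\le D^2/m^2$, and $\|\zeta\|$ is a convex $\rho$-Lipschitz function of $I$. Also $\|Y\|\le D$ and $\|Y\|_\infty\le\rho$. Apply Lemma A.1(b), and Bernstein's inequality given $I$. Outside an event of probability $3e^{-cD^2/\rho}$,
$$\|\zeta\|\le\gamma^3D/8,\qquad |\langle IW,Y\rangle|\le\gamma^3D^2/8 .$$
By Lemma A.3, whp these bounds hold for every $Q\in\mathcal Q$, and hence for $\widehat Q$. They give $\langle G,\Delta\rangle_U\ge\gamma^3D^2/2$.

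Next we bound the normalizing scalar. The variable $\|\Pi(IW)\|^2$ is a sum of at most $k^2$ independent terms. Each has mean at most $\rho$ and second moment at most $3\rho^2+4\rho/m^2$. By Chebyshev's inequality, $\|G\|\le D+k\sqrt{2\rho}$ whp. Bernstein's inequality for the edge counts of the blocks gives $\|G\|_\infty\le C(\rho+m^{-2}\log n)$ whp. Therefore
$$\frac{\langle H^*,\Delta\rangle_U}{\sqrt{\rho\bar x}}\ge\frac{cD^2}{D\sqrt{\rho\bar x}+\rho\bar x+\rho k\sqrt{\bar x}+\bar xm^{-2}\log n}. \tag{A.4}$$

The first term of $b_n^*$ gives $\rho\bar x\le Cd^2b$. The second gives $k\sqrt{\log n/n}\le db$. It follows that
$$\rho k\sqrt{\bar x}\le Cd^2b,\qquad \bar xm^{-2}\log n\le2d^2b^2\log n=o(d^2b).$$
Since $D^2\ge C_0N\rho^2b$, the ratio (A.4) is at least $c\sqrt{C_0}$. For large $C_0$, we obtain $\Gamma\ge\sqrt{\rho\bar x}\ge\sqrt{d\log d}$.

Propositions A.1 and A.2 complete the proof. ∎

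### A.4 A Signed Block Model

Draw labels $z_i$ uniformly from $[k]$, uniform signs $\sigma_i$, and a symmetric $k\times k$ matrix $B$ of uniform signs, all independently. For $p\le1/2$, let
$$s_{ij}=\sigma_i\sigma_jB_{z_iz_j},\qquad P_{ij}=p(1+\kappa s_{ij}).$$
Reveal each pair independently with probability $w'\in(0,1]$. Let $\mathbb P_1$ be the law of the revealed set and its entries, and let $\mathbb P_0$ be this law when $\kappa=0$. Put
$$m=n/k,\qquad \mu=n/k^2,\qquad \theta=w'\kappa^2p/(1-p).$$

**Proposition A.3.** *Let $k\to\infty$ and $\kappa\to0$. The total variation distance between $\mathbb P_1$ and $\mathbb P_0$ tends to zero under either of the following conditions.*

*(a) For a fixed $\eta\in(0,1/4]$, $k\le n^{1/2-\eta}$ and $1\le n\theta\le4(1-\eta)\log k$.*

*(b) $\sqrt{n\log n}\le k\le n/\log^5n$ and $\theta^2\le c_0\log k/(nm^2)$, where $c_0$ is a small absolute constant.*

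We first prepare the second moment calculation. Let $X_e=\kappa(A_e-p)/(1-p)$ on revealed pairs, and $X_e=0$ elsewhere. Under $\mathbb P_0$ these variables are independent and centered, with variance $\theta$ and $|X_e|\le\kappa$. Given $s$, the likelihood ratio is $\mathcal L_s=\prod_e(1+s_eX_e)$. It suffices to find $0\le\widetilde{\mathcal L}\le\mathbb E_s\mathcal L_s$ with
$$\mathbb E_0\widetilde{\mathcal L}\to1,\qquad \mathbb E_0\widetilde{\mathcal L}^2\le1+o(1).$$

Call $z$ *balanced* if every group has at most $2m$ nodes. This holds whp under both conditions. Primes will denote an independent copy of $(z,\sigma,B)$. Define
$$n_{ac}=\sum_i\mathbf 1\{z_i=a,z_i'=c\},\qquad O_{ac}=\sum_i\sigma_i\sigma_i'\mathbf 1\{z_i=a,z_i'=c\}.$$
Put $V=\|O\|_F^2$, $S=(V-n)_+$ and $\Lambda=\|O\|_{\rm op}^2+m$. Then
$$2\langle s,s'\rangle=\operatorname{tr}(BOB'O^\top)-\sum_{a,c}n_{ac}B_{aa}B'_{cc}. \tag{A.5}$$
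When both labelings are balanced, $n_{ac}\le2m$, $\|O\|_{\rm op}\le2m$ and $V\le2mn$.

**Lemma A.4.** *Let $F=\mathbb E_{B,B'}\mathbb E_0[\mathcal L_s\mathcal L_{s'}]$. If $z,z'$ are balanced and $\theta\Lambda\le1/2$, then for an absolute constant $C_1$,*
$$\log F\le C_1\{\theta^2nS+\theta^2S^2+\Upsilon+\Upsilon^2\},\qquad \Upsilon=\theta^2n\Lambda .$$

*Proof.* Let $\beta=\operatorname{artanh}\theta\le1.1\theta$. Since $s_es_e'=\pm1$,
$$\mathbb E_0[\mathcal L_s\mathcal L_{s'}]=\prod_e(1+\theta s_es_e')=(\cosh\beta)^{-N}e^{\beta\langle s,s'\rangle}.$$
Let $y,y'$ list the entries of $B,B'$ on and above the diagonal. By (A.5), $\langle s,s'\rangle=y^\top Ty'$, where $T=T_0-T_1$ and the two matrices correspond to the two terms.

The map $y\mapsto B/\sqrt2$ is a contraction. If $O$ has singular values $o_a$, the map $Z\mapsto OZO^\top$ on symmetric matrices has singular values $o_ao_b$ for $a\le b$. Hence
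$$\|T_0\|_{\rm op}\le\|O\|_{\rm op}^2,\qquad \|T_0\|_F^2\le\tfrac12(V^2+\|O\|_{\rm op}^2V).$$
The matrix $T_1$ has the entry $n_{ac}/2$ in position $(aa,cc)$ and zeros elsewhere. So $\|T_1\|_{\rm op}\le m$ and $\|T_1\|_F^2\le mn/2$. In those positions $T_0$ equals $O_{ac}^2/2\ge0$. It follows that
$$\|T\|_{\rm op}\le\Lambda,\qquad \|T\|_F^2\le\tfrac12\{V^2+\Lambda(V+n)\}.$$

Because $\cosh t\le e^{t^2/2}$, replacing $y$ and then $y'$ by standard Gaussian vectors can only increase $\mathbb Ee^{\beta y^\top Ty'}$. Thus
$$\mathbb Ee^{\beta y^\top Ty'}\le\det(\mathrm{Id}-\beta^2TT^\top)^{-1/2}\le\exp\big\{\tfrac12\beta^2\|T\|_F^2(1+\beta^2\Lambda^2)\big\}.$$
The last step uses $-\log(1-t)\le t+t^2$ for $0\le t\le1/2$. Since $\log\cosh\beta\ge\beta^2/2-\beta^4/12$,
$$\log F\le\frac{\beta^2}4\Big[\{V^2+\Lambda(V+n)\}(1+\beta^2\Lambda^2)-n^2+n\Big]+\frac{n^2\beta^4}{24}.$$
Now insert $V\le n+S$, so that the leading $n^2$ cancels. The bounds $\beta^2\Lambda^2\le1/2$ and $1\le\Lambda\le2n+S$ give the result. ∎

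*Proof of Proposition A.3(a).* Let $\Omega_s$ be the event that $z$ is balanced, $\|B\|_{\rm op}\le3\sqrt k$, and
$$\langle s,X\rangle\le(1+n^{-1/4})N\theta.$$
Put $\widetilde{\mathcal L}=\mathbb E_s[\mathcal L_s\mathbf 1_{\Omega_s}]$. Under the alternative given $s$, the variable $\langle s,X\rangle$ has mean $N\theta$ and variance at most $2N\theta$. Hence $\mathbb E_0\widetilde{\mathcal L}\to1$. The second moment is $\mathbb E\widetilde F$, where
$$\widetilde F=\mathbb E_0[\mathcal L_s\mathcal L_{s'}\mathbf 1_{\Omega_s}\mathbf 1_{\Omega_{s'}}].$$

Let $\epsilon=\eta/4$ and $l=mk^{-\epsilon}$. Call a cell $(a,c)$ *heavy* if $n_{ac}>l$. Since $n\ge k^{2+4\eta}$, both $l$ and $\sqrt n$ are at least $k^{1+\epsilon}$.

**Step 1: typical overlaps.** Let $\mathcal T$ be the event that no cell is heavy, $S\le n/\log^3k$, and $\|O\|_{\rm op}^2\le n/\log^3k$. It does not involve $B$ or $B'$. For balanced labelings in $\mathcal T$, Lemma A.4 gives $\log F\le C/\log k$. Hence $\mathbb E[\widetilde F\mathbf 1_{\mathcal T}]\le1+o(1)$.

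We bound the three ways in which $\mathcal T$ can fail.

* A heavy cell exists with probability at most $k^2(e\mu/l)^l\le k^2e^{-l}$.
* Given labels with no heavy cell, $\|O\|_F$ is a convex $\sqrt l$-Lipschitz function of the signs $\sigma_i\sigma_i'$, with mean at most $\sqrt n$. By Lemma A.1(b), the bound on $S$ fails with probability at most $\exp(-ck^{1+\epsilon}/\log^6k)$.
* For unit vectors $u,u'$, the variable $u^\top Ou'$ is a sum of independent centered terms bounded by one, with total variance $\mu$. Apply Bernstein's inequality over two $1/4$-nets. The spectral bound fails with probability at most $9^{2k}\exp(-ck^{1+\epsilon}/\log^3k)$.

For large $k$, these bounds give
$$\mathbb P(\mathcal T^c)\le\exp(-k^{1+\epsilon/2}). \tag{A.6}$$

**Step 2: the effect of truncation.** Let $q=\langle s,s'\rangle/N$. If $q\le0$, then $\widetilde F\le e^{N\theta q}\le1$. Otherwise put $h=q/(1+q)$. Bound the two indicators by
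$$\exp\{2h(1+n^{-1/4})N\theta-h\langle s+s',X\rangle\}.$$
The expectation then factorizes. Each of the $N(1-q)/2$ pairs with $s_e\ne s_e'$ contributes $1-\theta$. Each other pair contributes
$$\mathbb E_0\big[(1+s_eX_e)^2e^{-2hs_eX_e}\big]=1+\theta\{1-4h+2h^2+O(h\kappa)\}.$$
Uniformly in $q>0$, we obtain
$$\log\widetilde F\le N\theta\{q-2hq+(1+q)h^2+o(h)\}=(1+o(1))N\theta\,\frac q{1+q}. \tag{A.7}$$

**Step 3: atypical overlaps.** Write $O=O^{\rm h}+O^{\rm l}$ for the parts on heavy and non-heavy cells. Let $tn$ be the number of nodes in heavy cells. If $\widetilde F\ne0$, then both labelings are balanced and both sign matrices have norm at most $3\sqrt k$. In that case
$$\operatorname{tr}(BO^{\rm h}B'O^{{\rm h}\top})\le t^2n^2,\qquad k\|O^{\rm h}\|_F^2\le2tn^2.$$
The three remaining trace terms are bounded using $|\operatorname{tr}(BZB'Z'^\top)|\le9k\|Z\|_F\|Z'\|_F$. With (A.5) and Young's inequality, this gives
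$$q\le t^2+\epsilon t+C(k\|O^{\rm l}\|_F^2+n)/n^2 .$$

On $[0,\infty)$, the function $q/(1+q)$ is increasing and $1$-Lipschitz. Also $t^2/(1+t^2)\le t/2$ and $N\theta\le2(1-4\epsilon)n\log k$. So for large $n$, (A.7) yields $\widetilde F\le e^{G}$ with
$$G=(1-2\epsilon)\,tn\log k+C\big(1+\|O^{\rm l}\|_F^2/m\big)\log k .$$

Given the labels, the $O_{ac}$ are independent sums of signs. They satisfy $\mathbb Ee^{\tau O_{ac}^2}\le e^{2\tau n_{ac}}$ when $\tau n_{ac}\le1/4$. This applies to all non-heavy cells with $\tau=O(\log k/m)$. Hence
$$\mathbb Ee^{(1+\epsilon/2)G}\le e^{Ck\log k}\,\mathbb E\,k^{(1-3\epsilon/2)tn}.$$
For $j>l$, we have $\mathbb P(n_{ac}=j)\le(e\mu/j)^j\le(ek^{\epsilon-1})^j$. By Lemma A.1(d), the last expectation is at most
$$\Big\{1+\sum_{j>l}(ek^{-\epsilon/2})^j\Big\}^{k^2}=1+o(1).$$
Hölder's inequality and (A.6) now give
$$\mathbb E[\widetilde F\mathbf 1_{\mathcal T^c}]\le\exp(Ck\log k-ck^{1+\epsilon/2})\to0. \qquad ∎$$

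*Proof of Proposition A.3(b).* Truncate only to balanced labelings. Write $\mathbb E'$ for expectation restricted to the event that $z$ and $z'$ are both balanced. On that event $\Lambda\le5m^2$. Since $m^2\le n/\log n$, we have $\theta\Lambda\le5\sqrt{c_0}\le1/2$. By Lemma A.4 and Hölder's inequality, it suffices to prove $\mathbb E'e^{3C_1Z}\le1+o(1)$ for each of
$$Z=\Upsilon+\Upsilon^2,\qquad Z=\theta^2nS,\qquad Z=\theta^2S^2.$$

For balanced labelings, $\Upsilon\le5c_0\log k$. By Lemma A.1(c), $\|O\|_{\rm op}^2\le m\log^3n$ outside an event of probability $2ke^{-\log^3n/4}$. Outside that event, $\Upsilon\le2c_0\log^4n/m\to0$. This settles the first case.

For the other two, we claim that
$$\mathbb E'e^{\tau(V-n)}\le e^{C\tau^2m^2}\qquad\text{for }0\le\tau\le\tau_0:=\frac{\log k}{4m}. \tag{A.8}$$
Let $R_j$ be a sum of $j$ independent signs, and put $h(j)=\mathbb Ee^{\tau(R_j^2-j)}$. Since $R_j^2-j$ is a martingale, $h$ is nondecreasing. Moreover $h(0)=h(1)=1$ and $h(j)\le1+\tau^2j^4e^{\tau j^2}$. Apply Lemma A.1(d) to $h(\min\{j,\lfloor2m\rfloor\})$, and use $\mathbb P(n_{ac}\ge j)\le\mu^j/j!$. This gives
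$$\mathbb E'e^{\tau(V-n)}\le\Big\{1+\tau^2\sum_{2\le j\le2m}\frac{\mu^j}{j!}\,j^4e^{\tau j^2}\Big\}^{k^2}.$$
The inequality $\tau_0j\le\frac12\log(j/\mu)$ holds at $j=1$ and at $j=2m$. By concavity it holds in between. So the terms with $j\ge4$ sum to at most $\mu^2\sum_jj^{4+j/2}/j!\le C\mu^2$. The terms $j=2,3$ are also $O(\mu^2)$, because $\tau_0\to0$. Since $k^2\mu^2=m^2$, (A.8) follows.

Taking $\tau=1/m$ gives $\mathbb E'e^{S/m}\le C$. As $\theta^2nm\to0$, Jensen's inequality settles the second case.

For the third, note that $\theta^2S^2\le c_0\log^5k/n\to0$ when $S\le m\log^2k$. For small $c_0$, the bound $S\le2mn$ gives $3C_1\theta^2S^2\le\tau_0S/2$. The range $S>m\log^2k$ therefore contributes at most
$$e^{-\tau_0m\log^2k/2}\,\mathbb E'e^{\tau_0S}\le2\exp(C\log^2k-\tfrac18\log^3k)\to0. \qquad ∎$$

### A.5 Proofs of Theorems 1, 2(ii) and 3(ii)

We first turn the signed model into a smooth graphon. Fix a smooth $\psi$ with compact support in $(0,1)$, such that $|\psi|\le1$ and $\psi(1-y)=-\psi(y)$. Put $\iota=\int\psi^2>0$, which can be taken arbitrarily close to one. For $y\in[(a-1)/k,a/k)$, let $z(y)=a$ and $u(y)=\psi(ky-a+1)$. With $p/\rho\in[1/2,1)$ fixed, define
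$$f(y,y')=\frac p\rho\big\{1+\kappa B_{z(y)z(y')}u(y)u(y')\big\}. \tag{A.9}$$
Draw $B$ as before, and draw the positions $\xi_i$ independently and uniformly.

**Lemma A.5.** *Suppose that $k\to\infty$, $k\le n/\log^5n$, $d\kappa^2\to\infty$ and $\kappa k^\alpha\le c_1$, for a small $c_1=c_1(\alpha,L,\psi)$. Then whp*
$$P\in\mathcal G\big((1-o(1))(\iota\kappa p/\rho)^2\big).$$
*For every $w'$, the total variation distance of the revealed data from $\mathbb P_0$ is at most that of the signed model.*

*Proof.* The bumps have disjoint supports, and their derivatives of order $j$ are $O(\kappa k^j)$. So $f$ satisfies Definition 1 with a single piece when $c_1$ is small.

Let $M=P-p\mathbf 1\mathbf 1^\top$. Whp the labels are balanced and $\|B\|_{\rm op}\le3\sqrt k$, so $\|M\|_{\rm op}\le6p\kappa n/\sqrt k$. Also, whp,
$$\|M\|_F=p\kappa\sum_iu(\xi_i)^2=(1+o(1))\,p\kappa\iota n.$$
For $Q\in\mathcal N$, the matrix $Q-p\mathbf 1\mathbf 1^\top$ has rank at most $K+1$. By the Eckart–Young theorem,
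$$\|P-Q\|_F^2\ge\|M\|_F^2-(K+1)\|M\|_{\rm op}^2=(1-o(1))(p\kappa\iota n)^2.$$
Inequality (2.1) and $d\kappa^2\to\infty$ give the first claim.

For the second, write $u(\xi_i)=\sigma_ir_i$ with $r_i=|u(\xi_i)|$, tossing a coin for $\sigma_i$ when $r_i=0$. The variables $z(\xi_i)$, $\sigma_i$ and $r_i$ are independent. Start from the signed model, draw the $r_i$, and replace each revealed $A_{ij}$ by a fresh Bernoulli$(p)$ variable with probability $1-r_ir_j$. This Markov kernel produces the law defined by (A.9) and leaves $\mathbb P_0$ unchanged. ∎

**The sharp prior.** Let Assumption 3 hold. Fix $w'\in(0,1]$ and a small $\delta>0$. Choose
$$p=(1-\delta)\rho,\qquad \iota^2\ge1-\delta,\qquad k=\lfloor d^{(1-\delta)/(2\alpha)}\rfloor,$$
and define $\kappa$ by $n\theta=4(1-\delta)\log k$. Then $\kappa^2\asymp\log d/d$, so $\kappa k^\alpha\to0$. Assumption 3 gives $k\le n^{1/2-\delta/4}$. Moreover
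$$(\iota\kappa p/\rho)^2\ge(1-o(1))(1-\delta)^4\,b_n^\circ/w'.$$
Proposition A.3(a) and Lemma A.5 yield the following statement.

> (∗) The prior gives mass $1-o(1)$ to $\mathcal G((1-5\delta)b_n^\circ/w')$. A sample of proportion $w'$ from its network is at total variation distance $o(1)$ from the same sample of an Erdős–Rényi$(p)$ network.

*Proof of Theorem 1.* The lower bound is (∗) with $w'=1$ and $\delta=\eta/5$. The upper bound is Theorem 2(i), applied with $\eta/2$ and with $w$ close enough to one. ∎

*Proof of Theorem 2(ii).* Choose an integer $\nu$ and $\delta>0$ such that $w'=w+(1-w)/\nu$ satisfies
$$(1-5\delta)/w'\ge(1-\eta)/w.$$
Let $\mathbb P_1$ and $\mathbb P_0$ now denote the laws of the whole experiment under the prior in (∗) and under Erdős–Rényi$(p)$.

Assign the evaluation pairs independently and uniformly to $\nu$ folds. Let $T_j$ be the sum of $g_e(A_e)$ over fold $j$. Let $\mathcal F$ be generated by the split, the folds, the auxiliary randomness and the training entries. Under $\mathbb P_0$, the $T_j$ are independent given $\mathcal F$.

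Fix $a\in(0,1)$, and take $\mathcal F$-measurable quantiles $q_j$ with
$$\mathbb P_0(T_j>q_j\mid\mathcal F)\le a\le\mathbb P_0(T_j\ge q_j\mid\mathcal F).$$
On the event $\{\sum_jq_j>\lambda\}$, independence gives $\mathbb P_0(\varphi=1\mid\mathcal F)\ge a^\nu$. Therefore
$$\mathbb P_0\Big(\sum_jq_j>\lambda\Big)\le a^{-\nu}\,\mathbb P_0(\varphi=1)\to0 .$$
On the other hand,
$$\{\varphi=1\}\subset\Big\{\sum_jq_j>\lambda\Big\}\cup\bigcup_{j=1}^\nu\{T_j>q_j\}.$$
Each event on the right uses only the entries in the training set and in at most one fold. These entries form a sample of proportion $w'$. By (∗), the probabilities of each event under $\mathbb P_1$ and $\mathbb P_0$ differ by $o(1)$.

Thus $\limsup\mathbb P_1(\varphi=1)\le\nu a$. Since $a$ is arbitrary, $\mathbb P_1(\varphi=1)\to0$. The prior concentrates on $\mathcal G((1-\eta)b_n^\circ/w)$, so the result follows. ∎

*Proof of Theorem 3(ii).* Write $b_n^*=b_1+b_2+b_3$ in the displayed order, and take $p=\rho/2$ and $w'=1$. Passing to subsequences, it suffices to treat the largest term.

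**The term $b_1$.** Take $k=\lfloor d^{1/(4\max(\alpha,1))}\rfloor$ and $n\theta=\log k$. Then $\kappa^2\asymp b_1$, and Proposition A.3(a) and Lemma A.5 apply.

**The term $b_3$.** We may assume $b_3\ge b_1$. Use (A.9) with $k=n$, $\kappa=c_1n^{-\alpha}$ and $\xi_i=(i-1/2)/n$. Replace $\psi$ by a bump with $\psi(1/2)=1$. Then $P_{ij}=p(1+\kappa B_{ij})$, so the mixture is exactly Erdős–Rényi$(p)$. The distance argument of Lemma A.5 shows that $P\in\mathcal G(cb_3)$ whp.

**The term $b_2$.** If $d\ge n^{2\alpha+1/2}\log n$, then $b_2\le b_3$. Inside (4.1), which requires $\alpha\le1/4$, we have $b_2\le b_3\log^3n$. So assume that $d$ lies below the window.

Put $k=\lfloor b_2^{-1/(2\alpha)}\rfloor$, so that $k^{4\alpha+2}\sim nd^2/\log n$. Then $k\le n/\log^5n$. This follows from the bound on $d$ when $\alpha\le1/4$, and from $d\le n$ otherwise. We also have
$$db_2=\{d(\log n/n)^\alpha\}^{1/(2\alpha+1)}\sim k\sqrt{\log n/n}.$$

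Suppose that $k<\sqrt{n\log n}$. Then $db_2\le2\log n$, and $db_2\to0$ along subsequences with $d\le n^{\alpha/2}$. So $b_2\le Cb_1$, a case already treated.

Otherwise take $\kappa=ck^{-\alpha}$, which gives $\kappa^2\asymp b_2$ and $\theta^2\asymp c^4\log k/(nm^2)$. For small $c$, Proposition A.3(b) and Lemma A.5 apply. ∎

### A.6 Proof of Proposition 1

Use (A.9) with $p=\rho/2$, $w'=1$, $\kappa=3\sqrt b/\iota$ and $k=\lfloor(c_1/\kappa)^{1/\alpha}\rfloor$. Since $\alpha>1/4$, we have $k\le n^{1-c}$. Lemma A.5 shows that $P\in\mathcal G(b)$ whp.

Expand $g$ in the orthonormal basis of products of standardized entries under $\mathbb P_0$. By the Cauchy–Schwarz inequality, it suffices to show that
$$\sum_H\theta^{|H|}\Big(\mathbb E\prod_{e\in H}s_e\Big)^2\to0,$$
where $H$ runs over the nonempty graphs with at most $\mathsf D$ edges. The factors $r_i\in[0,1]$ have been dropped, since they only reduce each term.

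Let $H$ have $a$ non-isolated vertices and $j$ edges. The expectation vanishes unless all degrees are even, in which case $a\le j$. It then equals the probability that the labels put an even number of edges of $H$ in every block.

On that event, two vertices that are each alone in their label class cannot be adjacent. Each such vertex has degree at least two, so there are at most $j/2$ of them. The labels therefore split the vertices into at most $a/2+j/4$ classes. A given partition into $r$ classes has probability at most $k^{r-a}$, and there are at most $\mathsf D^j$ partitions. So the expectation is at most $\mathsf D^jk^{j/4-a/2}$.

There are at most $n^a\mathsf D^{2j}$ such graphs. Since $k\le n$, the sum is at most
$$\sum_{j\ge1}\sum_{a\le j}\mathsf D^{4j}\theta^j(n/k)^ak^{j/2}\le\sum_{j\ge1}j\Big(\frac{\mathsf D^4n\theta}{\sqrt k}\Big)^j .$$
This tends to zero, because $\mathsf D^4n\theta/\sqrt k\asymp\mathsf D^4d\,b^{1+1/(4\alpha)}=1/\mathsf D$. ∎
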